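# A SHORT CONVERGENCE PROOF FOR THE HALPERN METHOD WITH ADAPTIVE ANCHORING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Pinto and Pischke that, for a nonexpansive self-map of a Hadamard space with a fixed point, the Halpern iteration with adaptive anchoring parameters converges in the metric to a fixed point. The proof evaluates one convexity inequality at four kinds of test points. It compares the iteration with one of its own subsequences, and so needs no metric projection (exact or approximate), weak compactness or Banach limit. Under the same hypotheses, we lower the constant in the known rate of asymptotic regularity from 8 to the optimal value 2. A finite form of the argument bounds the number of fluctuations of the iterates, which implies the rate of metastability of Pinto and Pischke.

**Keywords:** Halpern iteration; adaptive anchoring parameters; Hadamard spaces; asymptotic regularity; fluctuations; metastability

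**MSC2020 Classification:** 47J26; 47J25; 47H09

## 1. Introduction

Let $(X,d)$ be a Hadamard space, i.e. a complete CAT(0) space, and let $T:X\to X$ be nonexpansive, so that
$$d(Tx,Ty)\le d(x,y)$$
for all $x,y\in X$. Suppose that the set $\mathrm{Fix}(T)$ of its fixed points is nonempty.

Halpern's method [11] approximates a fixed point by applying $T$ and then moving a fraction $\lambda_n$ of the way back to an anchor. For suitable parameters prescribed in advance, including $\lambda_n=1/(n+2)$, strong convergence is due to Wittmann [18] in Hilbert spaces and to Saejung [17] in Hadamard spaces. He, Xu, Dong and Mei [12] proposed to compute the parameters from the iterates instead, and proved strong convergence in Hilbert spaces. Pinto and Pischke [16] carried this method over to Hadamard spaces. Starting from $x_0\in X$, it reads
$$x_{n+1}:=\begin{cases}x_n&\text{if }Tx_n=x_n,\\[2pt] \frac1{\varphi_n+1}x_0\oplus\frac{\varphi_n}{\varphi_n+1}Tx_n&\text{if }Tx_n\ne x_n,\end{cases}\tag{$\mathrm{H_{adp}}$}$$
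where, in the second case and in the notation of Section 2,
$$\varphi_n:=\frac{2\langle\overrightarrow{Tx_nx_n},\overrightarrow{x_nx_0}\rangle}{d^2(x_n,Tx_n)}+1 .$$
Their main theorem [16, Theorem 3.12] states that $(x_n)$ converges in the metric to a fixed point of $T$.

The proofs in [12] and [16] split according to whether $\sum 1/(\varphi_n+1)$ is finite, and the difficulty lies in the divergent case. There, [12] projects $x_0$ onto $\mathrm{Fix}(T)$ and combines the variational inequality of the projection with weak compactness and the demiclosedness principle. In [16], weak compactness is replaced by an approximate projection theorem from [7]. This is followed by a quantitative form of Xu's lemma [19] and a construction that merges the two cases. For prescribed parameters, another route passes through Browder's implicit approximants, either with Banach limits [17] or without them [8, 14].

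Our first and main contribution is a proof that needs no auxiliary point. Take a subsequence $(y_k)$ of $(x_n)$ along which the distance to $x_0$ tends to its lower limit, and consider
$$R(x):=\limsup_{k\to\infty}d(x,y_k).$$
The choice of $(y_k)$ makes the error term in the recursion for $R^2(x_n)$ asymptotically nonpositive. Securing this property is the purpose of the projection arguments in [12, 16]. In the divergent case it follows that $R(x_n)\to0$, so that $(x_n)$ is Cauchy. The inequality behind this recursion also gives the boundedness of the iterates and the growth of $\varphi_n$.

Second, we obtain
$$d(x_n,Tx_n)\le\frac2{n+1}d(x_0,p)$$
for all $n\in\mathbb N$ and $p\in\mathrm{Fix}(T)$. This is the optimal Hilbert space estimate of [12], which matches that of Lieder [15] for $\lambda_n=1/(n+2)$. The corresponding bound in [16, Theorem 3.3] has the constant 8, and its optimality is left open there.

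Third, we recover the quantitative form of the convergence theorem. If $b\ge d(x_0,p)$ is a positive integer and $q=2b(k+1)$, then $(x_n)$ has $O(q^3\log q)$ fluctuations of size greater than $1/(k+1)$. This implies the rate of metastability in [16, Theorem 3.11].

Several ingredients come from earlier work.

- The case distinction is that of [12]. The conclusions of Lemmas 3.1 and 3.2 below are contained in [16, Lemmas 3.1 and 3.2] and their proofs; we only shorten the derivation.
- The function $R$ belongs to Edelstein's method of asymptotic centers [9]. Its decrease under $T$, when $(y_k)$ is an approximate fixed point sequence, is classical (see [10]).
- Saejung [17] already exploits the negative term of the CAT(0) inequality for Halpern iterates. Our scalar recursion is the simplest case of Xu's lemma [19].
- Convergence is deduced from extremal or monotone behavior of the distance to a base point in Birkhoff's proof of the mean ergodic theorem [4] and in Halpern's treatment of the implicit approximants [11] (see also [13]).
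- For fluctuation bounds for linear ergodic averages, and their relation to metastability, see Avigad and Rute [1].

The step that we have not found in the literature is the use of the subsequence $(y_k)$ in place of the projection.

Section 2 collects the geometric facts and two basic formulas. Section 3 proves the rate of asymptotic regularity and the convergence theorem. Section 4, which is not needed for convergence, treats fluctuations and metastability.

## 2. Preliminaries and basic lemmas

We refer to [2, 5] for background on CAT(0) spaces. Any two points $u,v$ of such a space are joined by a unique geodesic. For $\lambda\in[0,1]$, the point on it at distance $(1-\lambda)d(u,v)$ from $u$ is denoted by $\lambda u\oplus(1-\lambda)v$. For every $y$, it satisfies
$$d^2(\lambda u\oplus(1-\lambda)v,y)\le\lambda d^2(u,y)+(1-\lambda)d^2(v,y)-\lambda(1-\lambda)d^2(u,v)\tag{CN}$$
(see [6, Lemma 2.5]). The quasi-linearization function is
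$$\langle\overrightarrow{xy},\overrightarrow{uv}\rangle:=\tfrac12\left(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\right).$$
Any four points of a CAT(0) space satisfy
$$\langle\overrightarrow{xy},\overrightarrow{uv}\rangle\le d(x,y)\,d(u,v)\tag{CS}$$
(see [3]). Our proofs use no other outside results, and (CS) is needed only for the sharp constants.

From now on, $X$ is a CAT(0) space, $T:X\to X$ is nonexpansive, $p\in\mathrm{Fix}(T)$, and $(x_n)$ is given by $(\mathrm{H_{adp}})$. We write
$$\lambda_n:=\frac1{\varphi_n+1}\quad\text{and}\quad s_n:=\lambda_nd(x_0,Tx_n),$$
with the convention that $\lambda_n:=0$ if $x_n=Tx_n$. That $\varphi_n$ stays positive, so that the iteration is well defined, will follow from Lemma 3.1.

**Lemma 2.1.** *If $x_n\ne Tx_n$, then*
$$d^2(x_0,Tx_n)=d^2(x_0,x_n)+\varphi_nd^2(x_n,Tx_n).$$

*Proof.* Expand the quasi-linearization function in the definition of $\varphi_n$. □

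**Lemma 2.2.** *If $x_n\ne Tx_n$ and $\varphi_n>0$, then $d(x_0,x_{n+1})=\varphi_ns_n$ and, for all $y\in X$,*
$$(\varphi_n+1)d^2(x_{n+1},y)+d^2(x_0,x_{n+1})+\varphi_ns_n^2\le d^2(x_0,y)+\varphi_nd^2(Tx_n,y).\tag{$*$}$$

*Proof.* We have $d(x_0,x_{n+1})=(1-\lambda_n)d(x_0,Tx_n)=\varphi_ns_n$. Now multiply (CN), with $u=x_0$, $v=Tx_n$ and $\lambda=\lambda_n$, by $\varphi_n+1$. The subtracted term becomes $\varphi_n(\varphi_n+1)s_n^2=d^2(x_0,x_{n+1})+\varphi_ns_n^2$. □

## 3. Main results

We apply $(*)$ with $y$ equal to $x_n$, to $Tx_{n+1}$, to $p$, and finally to late iterates. The first two choices control the parameters.

**Lemma 3.1.** *Suppose that $x_n\ne Tx_n$ and $\varphi_n>0$. Then:*

1. $d(x_n,x_{n+1})\le s_n$;
2. *if $x_{n+1}\neq Tx_{n+1}$, then $\varphi_{n+1}\ge\varphi_n+1$.*

*Proof.* Take $y=x_n$ in $(*)$. By Lemma 2.1, the right-hand side is $d^2(x_0,Tx_n)=(\varphi_n+1)^2s_n^2$. The left-hand side is $(\varphi_n+1)\left(d^2(x_{n+1},x_n)+\varphi_ns_n^2\right)$. This gives (1).

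Next take $y=Tx_{n+1}$. Since $d(Tx_n,Tx_{n+1})\le s_n$ by (1), we obtain
$$(\varphi_n+1)d^2(x_{n+1},Tx_{n+1})\le d^2(x_0,Tx_{n+1})-d^2(x_0,x_{n+1})=\varphi_{n+1}d^2(x_{n+1},Tx_{n+1}),$$
again by Lemma 2.1. This gives (2). □

If $x_0\ne Tx_0$, then $\varphi_0=1$. By induction, the iteration is therefore well defined, and $\varphi_n\ge n+1$ whenever $x_n\ne Tx_n$.

**Lemma 3.2.** *For all $n\in\mathbb N$,*
$$d(Tx_n,p)\le d(x_n,p)\le d(x_0,p)\quad\text{and}\quad d(x_n,x_{n+1})\le s_n\le2\lambda_nd(x_0,p).$$

*Proof.* The first inequality holds as $T$ is nonexpansive. If $x_n\ne Tx_n$, then $(*)$ with $y=p$ gives
$$(\varphi_n+1)d^2(x_{n+1},p)\le d^2(x_0,p)+\varphi_nd^2(x_n,p),$$
and otherwise $x_{n+1}=x_n$. So the second inequality follows by induction. Hence $d(x_0,Tx_n)\le2d(x_0,p)$, and Lemma 3.1(1) gives the rest. □

**Theorem 3.3.** *For every $n\in\mathbb N$ with $x_n\ne Tx_n$,*
$$d(x_n,Tx_n)\le\frac2{\varphi_n}d(x_0,p),$$
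*where $\varphi_n\ge\varphi_{n-1}+1\ge n+1$ if $n\ge1$. In particular, $d(x_n,Tx_n)\le\frac2{n+1}d(x_0,p)$ for all $n\in\mathbb N$.*

*Proof.* By Lemma 2.1, the inequality $d(Tx_n,p)\le d(x_n,p)$ and (CS),
$$\begin{aligned}\varphi_nd^2(x_n,Tx_n)&\le d^2(Tx_n,x_0)-d^2(x_n,x_0)+d^2(x_n,p)-d^2(Tx_n,p)\\&=2\langle\overrightarrow{Tx_nx_n},\overrightarrow{px_0}\rangle\le2\,d(x_n,Tx_n)\,d(x_0,p).\end{aligned}$$
The lower bounds on $\varphi_n$ come from Lemma 3.1. □

We can now prove the convergence theorem.

**Theorem 3.4** ([16, Theorem 3.12])**.** *Let $X$ be a Hadamard space and let $T:X\to X$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. For every $x_0\in X$, the sequence given by $(\mathrm{H_{adp}})$ converges to a fixed point of $T$.*

*Proof.* Since $X$ is complete, $T$ is continuous and $d(x_n,Tx_n)\to0$, it suffices to show that $(x_n)$ is Cauchy. If $\sum\lambda_n<\infty$, this holds because $\sum d(x_n,x_{n+1})<\infty$ by Lemma 3.2. So let $\sum\lambda_n=\infty$. In particular, no iterate is a fixed point.

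Put $\ell:=\liminf_n d(x_0,x_n)$, choose a subsequence $(y_k)$ of $(x_n)$ with $d(x_0,y_k)\to\ell$, and define
$$R(x):=\limsup_{k\to\infty}d(x,y_k),$$
which is finite by Lemma 3.2. Then $R(x_0)=\ell$. Also $R(Tx)\le R(x)$, because $d(Tx,y_k)\le d(x,y_k)+d(Ty_k,y_k)$. Taking $y=y_k$ in $(*)$, dividing by $\varphi_n+1$ and letting $k\to\infty$, we get
$$R^2(x_{n+1})\le(1-\lambda_n)R^2(x_n)+\lambda_n\left(\ell^2-d^2(x_0,x_{n+1})\right).$$

Let $\varepsilon>0$. By the definition of $\ell$, there is an $N$ such that the last bracket is at most $\varepsilon$ for all $n\ge N$. For these $n$ we have $R^2(x_{n+1})-\varepsilon\le(1-\lambda_n)(R^2(x_n)-\varepsilon)$, and so
$$R^2(x_n)\le\varepsilon+R^2(x_N)\prod_{l=N}^{n-1}(1-\lambda_l).$$
The product tends to $0$ since $\sum\lambda_l=\infty$. As $\varepsilon$ was arbitrary, $R(x_n)\to0$. Finally, the triangle inequality gives $d(x_i,x_j)\le R(x_i)+R(x_j)$, so $(x_n)$ is Cauchy. □

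**Remark 3.5.** Theorem 3.3 enters this proof only through $d(x_n,Tx_n)\to0$. That also follows from
$$d(x_{n+1},Tx_{n+1})\le d(x_{n+1},Tx_n)+d(x_n,x_{n+1})\le2s_n.$$
Thus Theorem 3.4 rests on (CN) alone.

**Remark 3.6.** The constant 2 in Theorem 3.3 is optimal already on the real line, by what is essentially Lieder's example (see [15] and [12, Remark 3.4]). Fix $n$ and take $\delta=1/(n+1)$, $Tx=|x-\delta|-\delta$, $p=0$ and $x_0=1$. By induction, $x_j=1-j\delta$ and $\varphi_j=j+1$ for $j\le n$. Hence $|x_n-Tx_n|=2/(n+1)$.

## 4. Fluctuations and metastability

To make the argument quantitative, we use a single late iterate in place of $(y_k)$. Completeness of $X$ is not needed here. Write $[a;c]:=[a,c]\cap\mathbb N$ and
$$t_n:=\sum_{l<n}\lambda_l,\qquad\mu_n:=\inf_{m\ge n}d^2(x_0,x_m).$$
Both sequences are nondecreasing.

**Lemma 4.1.** *Suppose that $d(x_0,p)\le1/2$. Then $(\mu_n)\subseteq[0,1]$ and, whenever $N\le i\le j\le M$:*

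1. $d(x_i,x_j)\le t_j-t_i$;
2. $d^2(x_i,x_j)\le4\left(\mu_M-\mu_N+e^{t_N-t_i}+2e^{t_j-t_M}\right)$.

*Proof.* By Lemma 3.2, the iterates and their images under $T$ form a set of diameter at most 1, and $d(x_n,x_{n+1})\le\lambda_n$. This gives the bound on $\mu_n$ and (1).

Next, if $n\le m$ and $x_n\ne Tx_n$, then
$$\varphi_nd(x_m,Tx_m)\le e^{t_n-t_m}.\tag{+}$$
This is trivial if $x_m$ is a fixed point. Otherwise, $d(x_m,Tx_m)\le1/\varphi_m$ by Theorem 3.3, and $\varphi_l/\varphi_{l+1}\le1-\lambda_l\le e^{-\lambda_l}$ for $n\le l<m$ by Lemma 3.1(2).

For (2), fix $m\ge M$ and put
$$c:=d^2(x_0,x_m)-\mu_N+2e^{t_j-t_M}\ge0.$$
Let $N\le n<j$. We have $d(Tx_n,x_m)-d(x_n,x_m)\le d(x_m,Tx_m)$, and the two distances on the left are at most 1. Hence
$$d^2(Tx_n,x_m)\le d^2(x_n,x_m)+2d(x_m,Tx_m).$$
If $x_n\ne Tx_n$, then $(*)$ with $y=x_m$, together with (+), now gives
$$d^2(x_{n+1},x_m)\le(1-\lambda_n)d^2(x_n,x_m)+\lambda_nc.$$
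This also holds, trivially, if $x_n=Tx_n$. Iterating from $d^2(x_N,x_m)\le1$, we obtain $d^2(x_n,x_m)\le c+e^{t_N-t_n}$ for $n\in[N;j]$. Applying this to $n=i$ and $n=j$ gives $d^2(x_i,x_j)\le4(c+e^{t_N-t_i})$. Take the infimum over $m\ge M$. □

**Theorem 4.2.** *Let $X$ be a CAT(0) space, let $T:X\to X$ be nonexpansive with a fixed point $p$, and let $(x_n)$ be given by $(\mathrm{H_{adp}})$. For a positive integer $b\ge d(x_0,p)$ and $k\in\mathbb N$, put*
$$q:=2b(k+1),\qquad L:=\lceil2q\ln(5q)\rceil,\qquad K:=8q^2(2L+1).$$
*Then for any indices $n_0\le n_1\le\dots\le n_K$,*
$$\exists l<K\ \forall i,j\in[n_l;n_{l+1}]\left(d(x_i,x_j)\le\frac1{k+1}\right).$$
*In particular, for any $f:\mathbb N\to\mathbb N$,*
$$\exists n\le f_+^{(K)}(0)\ \forall i,j\in[n;n+f(n)]\left(d(x_i,x_j)\le\frac1{k+1}\right),$$
*where $f_+^{(K)}$ is the $K$-th iterate of $f_+(n):=n+f(n)$.*

*Proof.* Divide the metric by $2b$. This leaves the iteration unchanged, makes Lemma 4.1 applicable, and turns the required accuracy into $1/q$.

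Suppose that each of the $K$ intervals contains indices $i<j$ with $d(x_i,x_j)>1/q$. By Lemma 4.1(1), $t_n$ then grows by more than $1/q$ across each interval. Group the intervals into $8q^2$ blocks of $2L+1$ consecutive ones. Let $[N;M]$ be the union of one block, and take such a pair $i<j$ from its middle interval. Both $t_i-t_N$ and $t_M-t_j$ are at least $L/q\ge\ln(25q^2)$, so Lemma 4.1(2) gives
$$\frac1{q^2}<4(\mu_M-\mu_N)+\frac{12}{25q^2}.$$
Thus $\mu_M-\mu_N>1/(8q^2)$. Summing over the blocks gives $\mu_{n_K}-\mu_{n_0}>1$, a contradiction.

For the second claim, take $n_l:=f_+^{(l)}(0)$. □

**Remark 4.3.** Theorem 4.2 implies [16, Theorem 3.11] with the particular rate $\rho(k,f)$ stated there. Put $g(n):=n+f(n)+1$. The choice $n_l:=g^{(l)}(1)$ shows that $g^{(K)}(1)$ is a rate of metastability. Moreover $K\le72q^4$, since $\ln(5q)\le2q$ for $q\ge2$.

In the notation of [16, Section 3], let $L':=\Omega_1(k,f,\Gamma_0)$. The definitions there give
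$$\rho(k,f)\ge\Phi_2(k,f,L')=g^{((10L'+2)b(k+1))}(1).$$
The function $\widetilde h$ iterated in the definition of $\beta$ satisfies $\widetilde h(m)\ge m+1$, so
$$L'\ge\beta\left(72(k+1)^2-1,F\right)\ge4b^4\left(72(k+1)^2\right)^2=1296q^4\ge K.$$
Since $g(n)>n$ for all $n$, it follows that $g^{(K)}(1)\le\rho(k,f)$.
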